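# The Number of Matrix Products Needed for the Generalized Inverse: Limits of Adaptive Newton Iteration, and a Way Around Them

Claude

*Autonomous unpublished manuscript*

**Abstract**

Newton iteration inverts an $n\times n$ matrix of condition number $\kappa$ to accuracy $\eta$ with $O(L)$ matrix products, where $L=\log_2\kappa+\log_2\log_2(1/\eta)$. Pan and Schreiber lowered the constant and proposed adaptive accelerations, whose power they left undetermined. We consider all methods built from matrix products, transposes and linear combinations, with scalar coefficients that may depend on the input in any way. We prove that the best such method needs $\Theta(\min\{L,\sqrt n\})$ products in the worst case, and at least $(1-o(1))L$ when $L$ and $n/L^2$ tend to infinity. The same bounds hold for the sign function of a symmetric matrix.

We then pass this barrier by leaving the class. Given $\kappa$, a Las Vegas algorithm computes the Moore-Penrose inverse with an expected $O(\log n)$ products of matrices of $b$-bit integers and $\tilde O(n^2b)$ other bit operations, where $b=\lceil\log_2(n\kappa/\eta)\rceil$. The number of products depends on neither $\kappa$ nor $\eta$, and the word length is of the order that Newton iteration already uses. Truncated generalized inverses and projections onto singular subspaces take $O(\log n\log b)$ such products, provided that the threshold is at distance at least $\|A\|_2/\kappa$ from the singular values.

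**Key Words:** Moore-Penrose generalized inverse, Newton iteration, adaptive acceleration, lower bounds, high-order lifting.

## 1. Introduction

Pan and Reif [14] showed that Newton iteration inverts a well-conditioned matrix in polylogarithmic parallel time. Its attraction is that it consists of matrix products, carried out in working precision. Its drawback is that their number grows like $\log\kappa$. Pan and Schreiber [15] halved this number by Tchebychev scaling. They also chose coefficients adaptively, from traces and norms of the iterates, and observed much larger savings on some matrices, but proved no general speedup. Adaptive variants are again being developed, now for training neural networks [21], [23].

Two questions arise. How much can adaptivity gain? And must the number of products grow with the condition number at all? We answer both. In particular, we

- show that the scaled iteration of [15] and the $O(\sqrt n)$-product method of Preparata and Sarwate [18] are together optimal, up to a constant factor, among all methods that use products, transposes and adaptively chosen linear combinations (Theorem 3.1);
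- show that when $L\to\infty$ and $n/L^2\to\infty$, no such method gains more than a factor $2+o(1)$ over the scaled iteration on a matrix with slightly perturbed geometric singular values, even if it knows them exactly (Theorem 6.1);
- compute the generalized inverse with an expected $O(\log n)$ working-precision products for any given $\kappa$ and $\eta$, by using random bits and integer arithmetic (Theorem 9.1);
- compute the matrices $A(\varepsilon)$, $A^+(\varepsilon)$ and $P(\varepsilon)$ of [15] with an expected $O(\log n\log b)$ such products, under the gap condition stated in the abstract (Theorem 9.2).

Concerning the lower bound, the optimality results of [15] and of Amsel, Persson, Musco and Gower [1] are about polynomials that must be accurate on a whole interval. An adaptive method need only be accurate at $n$ points. A polynomial of degree $n$ can interpolate there, so a degree argument cannot give more than about $\log_2 n$ products. The parameter count of Paterson and Stockmeyer [16] gives order $\sqrt n$, but only for exact evaluation. We close this exponential gap by showing that $m$ products can exploit the exact positions of only $O(m^2)$ random eigenvalues. The others behave like short intervals, much as eigenvalues do in Greenbaum's analysis of rounded conjugate gradients [8].

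Concerning the algorithm, Kaltofen and Pan [9] invert a matrix with $O(\log n)$ products in exact field arithmetic, and Pan [13] treats integer matrices. These methods use numbers at least about $n$ times as long as the input entries. Block recursion has nearly optimal bit cost, as Demmel, Dumitriu and Holtz proved [4], but it forms a chain of order $n$ dependent products of various sizes. To our knowledge, no earlier method combines $O(\log n)$ products with working precision for all $\kappa$.

Several of our tools come from exact linear algebra: Storjohann's high-order lifting [19], [17], his outer product formula for the adjugate [20], and the study of random integer matrices by Eberly, Giesbrecht and Villard [5]. Kelner [11] recently perturbed a sparse linear system to make it suitable for lifting, and we use a perturbation of the same kind. Our contribution is to scale the matrix until its inverse is determined by its fractional part, and to obtain the leading bits of all $n^2$ fractional parts from one product.

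### 1.1 Contents

Section 2 fixes notation. Section 3 defines the class of adaptive methods and states its complexity. Sections 4-6 prove the lower bound. Sections 7 and 8 develop the inversion algorithm, and Section 9 applies it to generalized inverses and projections. Section 10 discusses the scope of the results.

## 2. Notation

Matrices are real and of order $n\ge2$; a rectangular matrix may be padded with zeros. We use the norms $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ and $\|\cdot\|_F$, and write $|W|$ for the largest modulus of an entry of $W$. Throughout, $\kappa\ge2$ and $0<\eta\le1/4$.

As in [15], $A^+$ is the generalized inverse of $A$. The matrix $A(\varepsilon)$ results from setting to zero the singular values of $A$ below $\varepsilon$. Its generalized inverse is $A^+(\varepsilon)$, and $P(\varepsilon)$ is the orthogonal projector onto its range.

For an integer matrix $W$, $\langle W\rangle_Y$ denotes its entrywise residue modulo $Y$ in $(-Y/2,Y/2]$. The symbol $\tilde O$ hides factors polylogarithmic in the order and the word length. Multiplication, division, modular inversion and rational reconstruction of $N$-bit integers take $\tilde O(N)$ bit operations [6].

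## 3. Product Programs

A *product program* with $m$ products starts from $V_{-1}=I$ and $V_0=A$. For $k=1,\dots,m$, it forms $V_k$ as the product of two real linear combinations of the matrices $V_j$ and $V_j^T$, $j<k$. Its output $X$ is one more such combination.

Arithmetic is exact. The coefficients may be arbitrary functions of $A$, and computing them is free. Thus traces, norms, eigenvalue estimates and branching are all allowed. Every iteration in [15] is a product program.

We consider three tasks, for matrices whose singular values lie in $[1/\kappa,1]$:

- (G) for general $A$, achieve $\|I-XA\|_2\le\eta$;
- (PD) achieve the same for symmetric positive definite $A$;
- (S) for symmetric $A$, achieve $\|X-\operatorname{sign}A\|_2\le\eta$.

Put $a=1/2$ for (PD) and $a=1$ otherwise, and let

$$L=a\log_2\kappa+\log_2\log_2(1/\eta). \tag{3.1}$$

Two upper bounds are known. By the Tchebychev analysis in [15], scaled Newton iteration solves (G) with $2L+O(1)$ products. Started from a multiple of $I$, it does the same for (PD). The iteration $X:=(3X-X^3)/2$ solves (S) with $O(L)$ products.

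On the other hand, both $A^{-1}$ and, for symmetric $A$, $\operatorname{sign}A$ have the form $p(A^TA)A^T$ with $\deg p<n$. They can therefore be evaluated with $2\sqrt n+O(1)$ products [16]. For the inverse, the coefficients can be found from traces at the same order of cost [18].

**Theorem 3.1.** *For any of the three tasks, let $m^*$ be the least number of products that suffices for every admissible $n\times n$ input. There are absolute constants $c,C>0$ such that*

$$c\min\{L,\sqrt n\}-C\ \le\ m^*\ \le\ C\min\{L,\sqrt n\}.$$

The lower bound is proved in Section 6.

**Remark 3.1.** Task (S) reduces to computing a projection. If $H$ is an input for (S), then $A=(2I+H)/3$ has no singular value within distance less than $1/(3\kappa)$ of $2/3$, and $P(2/3)=(I+\operatorname{sign}H)/2$. Hence the lower bound applies to $P(\varepsilon)$.

For symmetric $A$, every $V_k$ is a polynomial in $A$, and transposes are redundant. The output is then $p_\theta(A)$, where the vector $\theta$ collects the

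$$f=\sum_{k=1}^m2(k+1)+m+2=m^2+4m+2 \tag{3.2}$$

coefficients. By induction on $m$, $p_\theta(x)$ is a polynomial of degree at most $2^m$ in $x$ and of total degree less than $2^{m+1}$ in $\theta$.

## 4. Replacing Eigenvalues by Intervals

We use Warren's bound [22] in the following form [7]: if $M\ge f$, then $M$ real polynomials of degree at most $\Delta\ge1$ in $f$ variables realize at most $(8e\Delta M/f)^f$ sign vectors, zero signs included.

Let $r_\theta(y)$, $\theta\in\mathbb R^f$, be a real polynomial of degree at most $d$ in $y$ and total degree at most $d$ in $\theta$. Assume that $r_\theta(0)=1$ and $f\le d$. Fix $0<\tau<1$ and $\nu$ disjoint windows $[t_j,t_j+w]$ on the real line. Set

$$N=88\,d^3\nu,\qquad \delta=w/N. \tag{4.1}$$

Choose $s_1,\dots,s_\nu$ independently, with $s_j$ uniform on the grid $t_j+\delta,\dots,t_j+N\delta$. Call a real number $s$ *good for $\theta$* if $|r_\theta(e^s)|\le\tau$.

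**Lemma 4.1.** *With probability at least $1-2^{-f}$, the following holds for all $\theta$ simultaneously. If every $s_j$ is good for $\theta$, then at least $\nu-2f$ windows contain an interval of length $\delta$ consisting of good points.*

**Proof.** The *pattern* of $\theta$ is the set of grid points that are good for it. It is determined by the signs of the $\nu N$ polynomials $r_\theta(e^s)^2-\tau^2$ in $\theta$, one for each grid point $s$. There are therefore at most $(44\,d\nu N)^f$ patterns.

Call a window *thin* for a pattern if the pattern has at most $d$ points in it. Fix a pattern with at least $2f$ thin windows. It contains all the $s_j$ with probability at most $(d/N)^{2f}$. The probability that some such pattern contains all the $s_j$ is thus at most

$$(44\,d\nu N)^f(d/N)^{2f}=2^{-f}.$$

Outside this event, any $\theta$ for which all the $s_j$ are good has fewer than $2f$ thin windows.

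The set $\{y:|r_\theta(y)|\le\tau\}$ has at most $d$ components, since each accounts for at least two roots of $r_\theta^2-\tau^2$, counted with multiplicity. In a window that is not thin, two good grid points must correspond to the same component. All points between them are good. QED

## 5. Polynomials That Are Small on Short Intervals

The intervals of Lemma 4.1 are exponentially short in $m$. We now show that they nevertheless force nearly the degree that a whole interval would. The method is to average $\ln|r|$ against a power weight, a classical device for entire functions of order below $1/2$ [2].

**Lemma 5.1.** *Let $E_1,\dots,E_J$ be intervals of length $\delta\le e^{-2}$, listed from left to right, with gaps of length at least $h$ between them. Suppose that*

$$\xi\equiv h\ln(1/\delta)\le1/2,\qquad Jh\ge1/4.$$

*If $r$ is a polynomial with $r(0)=1$ and $|r(e^s)|\le\tau<1$ on every $E_j$, then*

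$$\deg r\ \ge\ \frac{\ln(1/\tau)}{24\,(Jh+4)}\;e^{(1-\xi)Jh/2}. \tag{5.1}$$

**Proof.** Let $\alpha=(1-\xi)/2\in[1/4,1/2]$, and note that $2h\le\xi$. Define

$$g(s)=-\ln(1-e^{-s})=\sum_{q\ge1}\frac{e^{-qs}}q\quad(s>0),\qquad \phi(s)=\ln|1-e^s|=\max(s,0)-g(|s|).$$

For real $z$, put

$$\Phi(z)=\sum_{j=1}^J he^{-\alpha hj}\,\frac1\delta\int_{E_j}\phi(s-z)\,ds,\qquad T=\sum_{j>J}h^2(j-1)e^{-\alpha hj}.$$

We first prove that

$$\Phi(z)\ge-T\quad\text{for all }z. \tag{5.2}$$

Let $i$ be the number of intervals whose left endpoint is at most $z$. For $k\ge1$, the points of $E_{i-k}$ satisfy $s-z\le-kh$, and those of $E_{i+1+k}$ satisfy $s-z\ge kh$. Since $g$ decreases, $\phi(s-z)$ is at least $-g(kh)$ on the former and at least $kh-g(kh)$ on the latter.

For $E_i$ and $E_{i+1}$ we use $g(s)\le\ln(1/s)+s$. It shows that the mean of $g(|s-z|)$ over any interval of length $\delta$ is at most

$$\frac2\delta\int_0^{\delta/2}g(s)\,ds\le\ln(1/\delta)+2.$$

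Now extend the sums over $k$ to infinity. Adding negative terms only lowers the bound, and the added positive terms total at most $T$. Hence

$$e^{\alpha hi}\big(\Phi(z)+T\big)\ \ge\ h^2\sum_{k\ge1}ke^{-\alpha h(k+1)}-h\sum_{k\ge1}\big(e^{\alpha hk}+e^{-\alpha hk}\big)g(kh)-2\xi-4h. \tag{5.3}$$

The first term on the right equals

$$\frac{h^2}{(e^{\alpha h}-1)^2}\ \ge\ \frac{e^{-2\alpha h}}{\alpha^2}\ \ge\ \frac1{\alpha^2}-\frac{2h}\alpha\ \ge\ 4+8\xi-8h.$$

The series for $g$ shows that the functions $e^{\pm\alpha s}g(s)$ decrease. The second sum, with its factor $h$, is therefore at most

$$\int_0^\infty(e^{\alpha s}+e^{-\alpha s})g(s)\,ds=\sum_{q\ge1}\frac2{q^2-\alpha^2}\le\sum_{q\ge1}\frac2{q^2-1/4}=4.$$

So the right side of (5.3) is at least $6\xi-12h\ge0$, which proves (5.2).

Write $r(y)=\prod_\zeta(1-y/\zeta)$ over the complex roots. Since $|1-y/\zeta|\ge|1-y/|\zeta||$ for $y>0$, we have

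$$\ln|r(e^s)|\ge\sum_\zeta\phi(s-\ln|\zeta|).$$

Average this inequality with the weights that define $\Phi$. By (5.2),

$$\ln(1/\tau)\sum_{j=1}^Jhe^{-\alpha hj}\ \le\ T\deg r.$$

Since $h\le1/4$ and $Jh\ge1/4$, the sum on the left is at least $\int_h^{h+1/4}e^{-s/2}ds\ge1/6$. Finally,

$$T\le\int_{Jh}^\infty se^{-\alpha s}ds\le4(Jh+4)e^{-\alpha Jh}.$$

These estimates give (5.1). QED

## 6. The Lower Bound

We now construct the hard input. Fix a task, and let $L$ be given by (3.1). Put

$$\Lambda=2a\ln\kappa,\qquad \nu=\lfloor n/2\rfloor,\qquad m_0=\lceil L\rceil,\qquad d=2^{m_0+2}.$$

Take windows of width $w=\Lambda/\nu^2$ at $t_j=-\Lambda+(j-1)\Lambda/\nu$, and choose $s_j$ as in Section 4. For (PD), let $A$ be a symmetric matrix with eigenvalues $e^{s_j}$. For (G) and (S), give it the eigenvalues $\pm e^{s_j/2}$. Any remaining eigenvalues equal one, and the eigenvectors are arbitrary. The singular values of $A$ lie in $[1/\kappa,1]$.

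**Theorem 6.1.** *There is an absolute constant $C_0$ with the following property. If $n\ge C_0L^2$, then with probability at least $1-2^{-L^2}$, every product program that solves the task for this matrix $A$ has*

$$m\ \ge\ L-C_0\big(\log_2L+L^3/n\big) \tag{6.1}$$

*products.*

**Proof.** We may assume that $m\le m_0$. By inserting zero coefficients, we regard the output as a member $p=p_\theta$ of the family for $m_0$ products. This family has $f=m_0^2+4m_0+2$ parameters, and $L^2\le f\le d$. Define $r_\theta$ by

$$\begin{aligned}
\text{(PD)}\quad& r_\theta(y)=1-yp(y),\\
\text{(G)}\quad& r_\theta(x^2)=(1-xp(x))(1+xp(-x)),\\
\text{(S)}\quad& r_\theta(x^2)=1-\tfrac14\big(p(x)-p(-x)\big)^2.
\end{aligned}$$

In each case $r_\theta(0)=1$, and the degree bounds of Section 4 hold. For a program with $m$ products, $\deg r_\theta\le2^m+1$.

If the program solves the task, then $|r_\theta(e^{s_j})|$ is at most $\eta$, $\eta^2$ or $2\eta+\eta^2$, respectively. Since $\eta\le1/4$, all three are at most $\tau=\eta^{1/3}$.

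With the stated probability, Lemma 4.1 supplies $J$ good intervals in distinct windows, where $\nu-2f\le J\le\nu$. Their length and their gaps are given by

$$\delta=\frac{\Lambda}{88\,d^3\nu^3},\qquad h=\frac\Lambda\nu\Big(1-\frac1\nu\Big).$$

We have $\ln2\le\Lambda=O(L)$ and $f=O(L^2)$. Consequently

$$\Lambda\ge Jh\ge\Lambda\big(1-O(L^2/n)\big),\qquad \xi=h\ln(1/\delta)=O\big(L(L+\ln n)/n\big).$$

For large $C_0$, the hypotheses of Lemma 5.1 hold. Take logarithms in (5.1), and use $(\Lambda/2)\log_2e=a\log_2\kappa$. This gives

$$m\ge L-O(\log_2L)-O\big(L^2(L+\ln n)/n\big).$$

Because $(\ln n)/n$ decreases and $n\ge C_0L^2$, we have $L^2(\ln n)/n=O(\log_2L)$. This proves (6.1). QED

**Proof of Theorem 3.1.** The upper bound was given in Section 3. Let $C_1=4C_0$. If $n\ge C_1L^2$, then (6.1) gives $m^*\ge L/2-O(1)$.

Otherwise, decrease $\kappa$ and increase $\eta$ continuously until $L=\sqrt{n/C_1}$. This does not increase $m^*$, so $m^*\ge\frac12\sqrt{n/C_1}-O(1)$. If that value of $L$ cannot be reached within $\kappa\ge2$ and $\eta\le1/4$, then $n$ is bounded and there is nothing to prove. QED

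## 7. Newton Iteration Modulo Powers of Two

We turn to the algorithm. Modulo a power of two, the convergence of Newton iteration has nothing to do with singular values. The difficulty is to recover the real inverse without ever forming a full matrix of long numbers.

Let $\ell\ge8$ be an integer with $2^\ell\ge4n$. Put $\mu=2^{12\ell}$ and $Y=\mu^3$. In this section, $M$ is an integer matrix such that

$$M\equiv I\pmod{2^\ell},\qquad \|M\|_1,\|M\|_\infty\le\mu,\qquad \|M^{-1}\|_1,\|M^{-1}\|_\infty\le1/4. \tag{7.1}$$

Let $D=\det M$, let $c$ be the leading principal minor of order $n-1$, and let $\mathbf e$ be the last column of $I$. Both $c$ and $D$ are congruent to $1$ modulo $4$. By Hadamard's inequality, no minor of $M$ exceeds $\mu^n$ in modulus.

A *short product* is a product of two $n\times n$ integer matrices with $O(\ell)$-bit entries. Splitting the entries reduces it to $O(1)$ products with $\ell$-bit entries, or with any fixed fraction of that length.

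The first lemma is a form of high-order lifting [19], [17]. Its proof uses Montgomery's reduction [12] and Keller-Gehrig's doubling [10].

**Lemma 7.1.** *A vector $\mathbf z$ of $O(n\ell)$-bit integers with $M\mathbf z\equiv\mathbf e\pmod{Y^n}$ can be computed with $O(\log n)$ short products and $\tilde O(n^2\ell)$ other bit operations.*

**Proof.** Start from $B=I$, and take seven Newton steps

$$B:=\langle B(2I-MB)\rangle_{Y^2}.$$

Each step squares $I-MB$ modulo $Y^2=2^{72\ell}$. Thus $B$ becomes the inverse of $M$ modulo $Y^2$.

For integer matrices, write $W\sim W'$ if $W-W'$ is $M$ times an integer matrix. This relation is preserved by multiplication on the right by integer matrices. Define

$$\operatorname{red}(W)=\big(W-M\langle BW\rangle_Y\big)/Y.$$

This is an integer matrix, and

$$Y\operatorname{red}(W)\sim W,\qquad |\operatorname{red}(W)|\le|W|/Y+\mu/2. \tag{7.2}$$

In particular, $|\operatorname{red}(W)|\le\mu$ whenever $|W|\le n\mu^2$.

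Set $R_0=I$ and $K_0=\mathbf e$, and iterate

$$R_{i+1}=\operatorname{red}(R_i^2),\qquad K_{i+1}=\big[\,K_i,\ \operatorname{red}(R_iK_i)\,\big]. \tag{7.3}$$

All entries remain bounded by $\mu$. We claim that the matrices $R_i$ and the columns $\mathbf r_0,\dots,\mathbf r_{2^i-1}$ of $K_i$ satisfy

$$Y^{2^i-1}R_i\sim I,\qquad Y^j\mathbf r_j\sim\mathbf e. \tag{7.4}$$

Both relations hold for $i=0$. Assuming them for $i$, we find from (7.2) that

$$Y^{2^{i+1}-1}R_{i+1}\sim\big(Y^{2^i-1}R_i\big)^2\sim Y^{2^i-1}R_i\sim I,$$

$$Y^{j+2^i}\mathbf r_{j+2^i}\sim\big(Y^{2^i-1}R_i\big)Y^j\mathbf r_j\sim Y^j\mathbf r_j\sim\mathbf e.$$

This proves (7.4). Thus $R_i$ is the scaled residual of an approximate inverse that is never formed. After $\lceil\log_2(n+1)\rceil$ steps of six short products each, we have $\mathbf r_0,\dots,\mathbf r_n$.

For $0\le j<n$, let $\mathbf x_j=M^{-1}(\mathbf r_j-Y\mathbf r_{j+1})$. By (7.4), $Y^j\mathbf x_j$ is integral. So is $D\mathbf x_j$, and $D$ is odd. Hence $\mathbf x_j$ is integral. By (7.1), $|\mathbf x_j|\le(1+Y)\mu/4<Y^2/2$, and therefore

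$$\mathbf x_j=\langle B(\mathbf r_j-Y\mathbf r_{j+1})\rangle_{Y^2}.$$

One short product yields all these vectors. The sum $\mathbf z=\sum_{j<n}Y^j\mathbf x_j$ telescopes to give $M\mathbf z=\mathbf e-Y^n\mathbf r_n$. QED

**Lemma 7.2.** *Suppose that $\gcd(c,D)=1$. Then $O(\log n)$ short products and $\tilde O(n^2\ell)$ other bit operations yield a matrix $X$, with $O(\ell)$-bit dyadic entries, such that*

$$|X-M^{-1}|\le n\mu^{-4}.$$

**Proof.** Let $\mathbf u=\operatorname{adj}(M)\mathbf e$ and $\mathbf v=\operatorname{adj}(M)^T\mathbf e$, so that $u_n=v_n=c$. Apply Lemma 7.1 to $M$ and to $M^T$, obtaining $\mathbf z$ and $\mathbf z'$. Then

$$D\mathbf z\equiv\mathbf u,\qquad D\mathbf z'\equiv\mathbf v\pmod{Y^n}.$$

Since $Y^n>2\mu^{2n}$, rational reconstruction recovers the fraction $c/D$ from $z_n$. The fraction is in lowest terms and $D\equiv1\pmod4$, so we obtain $c$ and $D$ themselves. Compute

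$$\mathbf u=\langle D\mathbf z\rangle_{Y^n},\qquad \mathbf v=\langle D\mathbf z'\rangle_{Y^n},\qquad \mathbf w=c^{-1}\mathbf v\bmod D,$$

with $0\le w_j<|D|$.

By Jacobi's identity, every $2\times2$ minor of $\operatorname{adj}(M)$ is divisible by $D$. Hence $c\operatorname{adj}(M)\equiv\mathbf u\mathbf v^T\pmod D$, and so

$$(M^{-1})_{ij}\equiv u_iw_j/D\pmod1. \tag{7.5}$$

This is the rank-one case of the outer product formula in [20].

Multiplying out (7.5) would require $n^2$ long multiplications. Instead, expand

$$w_j=\sum_{k=0}^{n-1}\mu^kW_{kj},\qquad 0\le W_{kj}<\mu,$$

and let $F_{ik}$ be the fractional part of $\mu^ku_i/D$, truncated to a multiple of $\mu^{-5}$. For fixed $i$, the numbers $F_{ik}$ are segments of the binary expansion of the fractional part of $u_i/D$. One long division gives them all. Since the $W_{kj}$ are integers, (7.5) implies that

$$FW\equiv M^{-1}+E\pmod1,\qquad |E|\le n\mu\cdot\mu^{-5}.$$

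By (7.1), $|M^{-1}+E|<1/2$. Subtracting the nearest integer from each entry of $FW$ therefore leaves exactly $X=M^{-1}+E$.

After scaling by $\mu^5$, $FW$ is one short product. The rest of the work consists of $O(n)$ operations on $O(n\ell)$-bit integers and $O(n^2)$ operations on $O(\ell)$-bit integers. QED

## 8. Inversion with O(log n) Products

We now reduce a real matrix to the situation of Section 7. Keep $\ell$ and $\mu$ as before, and suppose that

$$\|G\|_2\le2^\ell,\qquad \|G^{-1}\|_2\le2^\ell. \tag{8.1}$$

Put $q=105\cdot2^\ell$ and $\lambda=2^{3\ell}$.

```
ALGORITHM LIFTINV.
INPUT:  ℓ, and an integer matrix H with |H − 2^(8ℓ) G| ≤ 1
OUTPUT: an approximation to the inverse of G

STEP 0 [PERTURB]:
      Draw the entries of Z independently and uniformly
      from {0, ..., λ − 1};
      M := I + q(H + Z);

STEP 1 [LIFT AND CONVERT]:
      Compute X from M as in the proof of Lemma 7.2;

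STEP 2 [TEST]:
      if ‖I − MX‖_F ≤ 1/μ then return(q 2^(8ℓ) X)
      else goto STEP 0.
```

COMMENTS on ALGORITHM LIFTINV.

(1) The matrix $M$ always satisfies (7.1). Indeed,

$$M=q2^{8\ell}(G+\Delta),\qquad \|\Delta\|_2\le(n\lambda+1)2^{-8\ell}\le2^{-4\ell}.$$

By (8.1),

$$\|(G+\Delta)^{-1}\|_2\le2^{\ell+1},\qquad \|(G+\Delta)^{-1}-G^{-1}\|_2\le2^{1-2\ell}. \tag{8.2}$$

It follows that $\|M\|_2\le2^{10\ell+8}$ and $\|M^{-1}\|_2\le2^{-8\ell}$. Passing to the $1$-norm or the $\infty$-norm costs a factor of at most $\sqrt n\le2^{\ell/2-1}$, which gives (7.1).

(2) If $\gcd(c,D)>1$, rational reconstruction returns $c/D$ in lowest terms. STEP 1 then runs with that numerator and denominator, within the same cost bound, and may produce a wrong $X$. STEP 2 guards against this.

The next lemma is in the spirit of [5]. We give a direct proof for our distribution.

**Lemma 8.1.** *In STEP 0, $\gcd(c,D)=1$ with probability at least $1/2$.*

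**Proof.** Since $M\equiv I\pmod{210}$, only primes $p\ge11$ can divide $D$. For these, $q$ is invertible modulo $p$.

Suppose first that $11\le p\le\lambda$. Each entry of $M$ takes any given residue with probability at most $\rho=1/p+1/\lambda\le1/10$.

If $p$ divides both $c$ and $D$, then modulo $p$ either the first $n-1$ rows or the first $n-1$ columns of $M$ are dependent. For otherwise $M$ has rank $n-1$, and both its null vectors have nonzero last coordinates. The adjugate is a nonzero multiple of their outer product, so $c\not\equiv0$.

A subspace of dimension $k$ is parametrized by $k$ coordinates. It therefore contains a given random row with probability at most $\rho^{n-k}$. Hence the first $n-1$ rows are dependent with probability at most

$$\sum_{k=0}^{n-2}\rho^{n-k}\le\frac{10}9\rho^2,$$

and the same holds for the columns. We have $\rho^2\le2/p^2+2/\lambda^2$ and $\sum_{p\ge11}p^{-2}\le1/20$. These primes together contribute at most

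$$\frac{40}9\Big(\frac1{20}+\frac1\lambda\Big)<\frac14.$$

Now consider primes $p>\lambda$. Let $c_k$ be the leading principal minor of order $k$, with $c_0=1$. If $p$ divides $c_{n-1}$ and $c_n$, take the least $k\ge2$ such that $p$ divides $c_{k-1}$ and $c_k$. Then $p\nmid c_{k-2}$.

Let $c'$ be the minor with rows $1,\dots,k-1$ and columns $1,\dots,k-2,k$. Let $c''$ be the minor with the roles of rows and columns exchanged. The Desnanot-Jacobi identity gives

$$c_kc_{k-2}\equiv-c'c''\pmod{c_{k-1}},$$

so $p$ divides $c'$ or $c''$.

Fix $k$ and all entries of $M$ except $M_{k-1,k}$. This fixes $c_{k-2}$ and $c_{k-1}$. The latter is odd, hence nonzero, and has at most $n\log_2\mu=12n\ell$ prime factors. Moreover, $c'$ is an affine function of $M_{k-1,k}$ with slope $c_{k-2}$. For each prime factor $p>\lambda$ that does not divide $c_{k-2}$, at most one of the $\lambda$ values of this entry makes $p$ divide $c'$.

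The same reasoning applies to $c''$. Summing over $k$, we find that the large primes contribute at most

$$24n^2\ell/\lambda\le\tfrac32\,\ell\,2^{-\ell}<1/8.$$

The total failure probability is below $1/2$. QED

**Theorem 8.1.** *Let $\ell\ge\max\{8,\log_2(4n)\}$, and assume (8.1). The output of LIFTINV is always within $2^{-\ell}$ of $G^{-1}$ in the 2-norm. The expected cost is $O(\log n)$ short products and $\tilde O(n^2\ell)$ other bit operations.*

**Proof.** If $\gcd(c,D)=1$, then Lemma 7.2 gives $\|I-MX\|_F\le n^2\mu^{-3}\le1/\mu$, and the test succeeds. By Lemma 8.1, the expected number of trials is at most two.

Whenever the test succeeds, $\|X-M^{-1}\|_2\le\|M^{-1}\|_2/\mu$. By (8.2), the error of the output is at most $2^{\ell+1}/\mu+2^{1-2\ell}\le2^{-\ell}$. QED

## 9. Generalized Inverses and Projections

Let $b=\lceil\log_2(n\kappa/\eta)\rceil$. In this section, $\kappa$ and $\eta$ are given, and the entries of $A$ are available to $O(b)$ binary places. A *product* now means a product of two $n\times n$ matrices of $b$-bit integers.

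**Theorem 9.1.** *Let $\|A\|_2\le1$, and let every nonzero singular value of $A$ be at least $1/\kappa$. The rank of $A$ may be arbitrary and unknown. A Las Vegas algorithm computes $X$ with $\|X-A^+\|_2\le\eta$, at an expected cost of $O(\log n)$ products and $\tilde O(n^2b)$ other bit operations.*

**Proof.** Take $\ell=4b$ and $G=A^TA+2^{-\ell}I$. The hypotheses of Theorem 8.1 hold, and the input $H$ is obtained with one short product. Let $\hat G$ be the output of LIFTINV. Return $X=\hat G\tilde A^T$, where $\tilde A$ is an $O(b)$-bit approximation with $\|\tilde A-A\|_2\le2^{-2\ell}$. Then

$$\|X-G^{-1}A^T\|_2\le3\cdot2^{-\ell}.$$

The singular value decomposition shows that

$$\|G^{-1}A^T-A^+\|_2=\max_{\sigma_j>0}\frac{2^{-\ell}}{\sigma_j(\sigma_j^2+2^{-\ell})}\le2^{-\ell}\kappa^3.$$

Since $\kappa\le2^b/8$, the two errors total at most $2^{-b}\le\eta$. QED

For projections we combine LIFTINV with the scaled Newton iteration for the sign function. The scale factors below are a crude version of those of Byers and Xu [3].

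**Theorem 9.2.** *Let $\|A\|_2\le1$, and let $0<\varepsilon\le1$ be given to $O(b)$ places. Suppose that all $n$ singular values of $A$ are at distance at least $1/\kappa$ from $\varepsilon$. A Las Vegas algorithm computes $\operatorname{rank}A(\varepsilon)$ exactly, and computes $P(\varepsilon)$, $A(\varepsilon)$ and $A^+(\varepsilon)$ to within $\eta$ in the 2-norm. The expected cost is $O(\log n\log b)$ products and $\tilde O(n^2b)$ other bit operations.*

**Proof.** Let $H_0=AA^T-\varepsilon^2I$, so that $P(\varepsilon)=(I+\operatorname{sign}H_0)/2$. The moduli of the eigenvalues of $H_0$ lie in $[2^{-a_0},2^{a_0}]$, where $a_0=2b$. While $a_k>1$, set

$$a_{k+1}=\lceil a_k/2\rceil,\qquad H_{k+1}=2^{-a_{k+1}}\,\frac{H_k+H_k^{-1}}2.$$

This preserves the sign function and keeps the moduli in $[2^{-a_k},2^{a_k}]$ at every step $k$.

Once $a_k=1$, keep $a_k=1$ and omit the scale factor. Each further step squares $(|x|-1)/(|x|+1)$ for every eigenvalue $x$. For any fixed $C$, a total of $O(\log b)$ steps thus brings $H_k$ within $2^{-Cb}$ of $\operatorname{sign}H_0$.

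Carry out the inversions with LIFTINV, and round each iterate with error at most $2^{-\ell-1}$. Let $e_k$ be the distance between the computed and the exact iterate, with $e_0\le2^{-\ell}$. As long as $e_k\le2^{-a_k-1}$, the computed iterate and its inverse have norm at most $2^{a_k+1}$, and

$$e_{k+1}\le2^{2a_k+1}e_k+2^{-\ell}.$$

Since $\sum_k(2a_k+1)=O(b)$, a suitable $\ell=O(b)$ maintains this condition and (8.1), and makes the final error at most $2^{-Cb}$.

We therefore obtain $P(\varepsilon)$ and $A(\varepsilon)=P(\varepsilon)A$ to any prescribed $O(b)$ places. Rounding the trace of the computed projector gives the rank. The nonzero singular values of $A(\varepsilon)$ exceed $1/\kappa$, so Theorem 9.1 yields $A^+(\varepsilon)$. QED

## 10. Discussion

The two halves of the paper separate two ways of using a matrix multiplier. Take $\log_2\kappa=\sqrt n$ and $\eta=1/4$. Every product program then needs $\Omega(\sqrt n)$ products on some input, even with exact arithmetic and full knowledge of the spectrum. LIFTINV needs $O(\log n)$, with words of length $O(\log\kappa)$. It escapes the lower bound because it selects a particular row and column and operates on the digits of the entries.

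The new count is asymptotically smaller than Newton's whenever $L/\log n\to\infty$. It offers no gain when $\kappa$ and $1/\eta$ are polynomial in $n$. Its constants are large, and we make no claim of practical advantage in double precision. Nor does it improve on the total bit cost of block recursion [4]. Its benefit is that all but $\tilde O(n^2b)$ of the work lies in $O(\log n)$ full-size products.

Each trial of LIFTINV also contains one rational reconstruction and one modular inversion of $O(nb)$-bit integers. These take only $\tilde O(nb)$ bit operations, but we do not know how to perform them in polylogarithmic depth. Theorem 9.1 therefore bounds the number of products and is not a polylogarithmic bound on Boolean parallel time. We have not removed these two steps, or the use of random bits.

## References

[1] N. Amsel, D. Persson, C. Musco and R. M. Gower, "The Polar Express: Optimal Matrix Sign Methods and Their Application to the Muon Algorithm," arXiv:2505.16932, 2025.

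[2] R. P. Boas, *Entire Functions*, Academic Press, New York, 1954.

[3] R. Byers and H. Xu, "A New Scaling for Newton's Iteration for the Polar Decomposition and Its Backward Stability," *SIAM J. Matrix Anal. Appl.*, vol. 30, pp. 822-843, 2008.

[4] J. Demmel, I. Dumitriu and O. Holtz, "Fast Linear Algebra Is Stable," *Numer. Math.*, vol. 108, pp. 59-91, 2007.

[5] W. Eberly, M. Giesbrecht and G. Villard, "On Computing the Determinant and Smith Form of an Integer Matrix," *Proc. 41st IEEE Symp. on Foundations of Computer Science*, 2000.

[6] J. von zur Gathen and J. Gerhard, *Modern Computer Algebra*, Third edition, Cambridge University Press, 2013.

[7] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik-Chervonenkis Dimension of Concept Classes Parameterized by Real Numbers," *Machine Learning*, vol. 18, pp. 131-148, 1995.

[8] A. Greenbaum, "Behavior of Slightly Perturbed Lanczos and Conjugate-Gradient Recurrences," *Linear Algebra Appl.*, vol. 113, pp. 7-63, 1989.

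[9] E. Kaltofen and V. Pan, "Processor Efficient Parallel Solution of Linear Systems over an Abstract Field," *Proc. 3rd ACM Symp. on Parallel Algorithms and Architectures*, 1991.

[10] W. Keller-Gehrig, "Fast Algorithms for the Characteristic Polynomial," *Theoret. Comput. Sci.*, vol. 36, pp. 309-317, 1985.

[11] J. A. Kelner, "Solving Linear Systems in $\tilde O(mn\log\frac\kappa\epsilon)$ Bit Operations," arXiv:2609.38101, 2026.

[12] P. L. Montgomery, "Modular Multiplication without Trial Division," *Math. Comp.*, vol. 44, pp. 519-521, 1985.

[13] V. Pan, "Complexity of Parallel Matrix Computations," *Theoret. Comput. Sci.*, vol. 54, pp. 65-85, 1987.

[14] V. Pan and J. Reif, "Efficient Parallel Solution of Linear Systems," *Proc. 17th ACM Symp. on Theory of Computing*, pp. 143-152, 1985.

[15] V. Pan and R. Schreiber, "An Improved Newton Iteration for the Generalized Inverse of a Matrix, with Applications," RIACS Technical Report 90.16, 1990; *SIAM J. Sci. Statist. Comput.*, vol. 12, 1991.

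[16] M. S. Paterson and L. J. Stockmeyer, "On the Number of Nonscalar Multiplications Necessary to Evaluate Polynomials," *SIAM J. Comput.*, vol. 2, pp. 60-66, 1973.

[17] C. Pauderis and A. Storjohann, "Deterministic Unimodularity Certification," *Proc. ISSAC*, 2012.

[18] F. P. Preparata and D. V. Sarwate, "An Improved Parallel Processor Bound in Fast Matrix Inversion," *Inform. Process. Lett.*, vol. 7, pp. 148-150, 1978.

[19] A. Storjohann, "The Shifted Number System for Fast Linear Algebra on Integer Matrices," *J. Complexity*, vol. 21, pp. 609-650, 2005.

[20] A. Storjohann, "On the Complexity of Inverting Integer and Polynomial Matrices," *Comput. Complexity*, vol. 24, pp. 777-821, 2015.

[21] K. Topollai and A. Choromanska, "Cost-free Spectral Estimation for Adaptive Newton-Schulz in Matrix Optimizers," arXiv:2609.33047, 2026.

[22] H. E. Warren, "Lower Bounds for Approximation by Nonlinear Manifolds," *Trans. Amer. Math. Soc.*, vol. 133, pp. 167-178, 1968.

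[23] S. Yang, Z. Wang, O. Balabanov, N. B. Erichson and M. W. Mahoney, "PRISM: Distribution-free Adaptive Computation of Matrix Functions for Accelerating Neural Network Training," arXiv:2601.22137, 2026.
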